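# Learning curves for Gaussian process regression with arbitrary eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning curves of Gaussian process regression (GPR) are commonly predicted by a spectral formula that involves only the eigenvalues of the prior and the expansion coefficients of the target. Existing proofs of this formula impose sup-norm or concentration conditions on the eigenfunctions. We show that at constant noise no such condition is needed. With one explicit correction, which is negligible for power-law priors, the formula is asymptotically exact for every continuous kernel on a compact space, every input distribution and every square-integrable target. For power-law priors and targets we also identify a Lindeberg condition that is necessary for the formula under any polynomial scaling of the noise. It is sufficient for bounded kernels at non-vanishing noise, and for all kernels and scalings when the target lies in the reproducing kernel Hilbert space.

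## 1 Introduction

A learning curve records how the error of a learning method depends on the sample size $n$. For GPR there is a simple way to predict it: replace the empirical inner products of the kernel eigenfunctions by their expectations, so that the problem decouples into one scalar problem per eigenvalue. In this paper we ask when the resulting formula has the correct leading constant. We first review what is known and then summarize our results.

**Learning curves for Gaussian processes.** When the target is drawn from the prior, the spectral formula is a lower bound on the expected squared error (Opper and Vivarelli, 1999). Its accuracy was studied through approximation schemes by Sollich and Halees (2002) and Sollich and Williams (2004). Le Gratiet and Garnier (2015) proved convergence to it when the noise variance is proportional to $n$. Seeger et al. (2008) used the corresponding upper bound on the expected log-determinant.

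**Power-law priors and targets.** Our starting point is the work of Jin, Banerjee and Montúfar (2022). They assume eigenvalues $\lambda_p\asymp p^{-\alpha}$, target coefficients of order $p^{-\beta}$, a noise variance $\sigma^2=\Theta(n^t)$, and
$$\|\phi_p\|_\infty\le Cp^{\tau},\qquad \tau<\tfrac{\alpha-1}{2},\qquad 1-\tfrac{\alpha}{1+2\tau}<t<1, \tag{E}$$
where $\phi_p$ are the eigenfunctions. Their Theorems 7, 9 and 12 give the spectral formula, up to a factor $1+o(1)$, for the stochastic complexity, the Bayesian generalization error and the mean squared error. Sup-norm bounds on eigenfunctions are delicate even for standard kernels (Rosa, 2025; Janz et al., 2026).

**Asymptotics of kernel ridge regression (KRR).** Later work concerns the mean squared error. Li, Zhang and Lin (2023) determine its order when the embedding index equals $1/\alpha$. They also report a gap in the argument of Jin et al., on which we do not rely. Li, Gan, Shi and Lin (2024) obtain the leading constant when $\sup_x\sum_{p\le P}\phi_p(x)^2=O(P)$ along whole eigenspaces. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove a refined formula with a self-consistent ridge, assuming that quadratic forms of the features concentrate. Barzilai and Shamir (2024) and Cheng et al. (2024) give order bounds under other conditions on the features, and the latter ask when the error is determined by the eigenvalues.

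**Analyses for general bounded kernels.** Arguments based on matrix concentration, such as that of Hsu et al. (2014), need the largest leverage of an input to be small after multiplication by a logarithm. Continuity of the kernel does not guarantee this at constant noise. Mourtada and Rosasco (2022) avoid the logarithm by combining exchangeability with operator convexity, and we borrow this device. Their result is an upper bound, with a prefactor that stays away from one at constant noise.

**Contributions.**

- For every continuous kernel on a compact space and $0\le t<1$, we determine the leading term of the Bayesian generalization error and of the mean squared error, uniformly over all targets in $L^2$ (Theorems 8 and 10). Neither (E) nor a power law is assumed.
- For power-law priors and targets and any $t<1$, we show that a Lindeberg condition is necessary for the two Bayesian formulas, and sufficient in three broad settings (Theorems 6 and 7). To our knowledge this is the first necessary and sufficient condition for these formulas.
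- Under (E) we recover Theorem 9 of Jin et al. with a smaller failure probability (Proposition 11).
- For arc-cosine and neural tangent kernels on spheres, any non-singular input distribution and any target in the reproducing kernel Hilbert space, the Bayesian formulas hold exactly when $t>1-\alpha$. Further examples show the limits of each statement (Section 4).

## 2 Bayesian learning and error measures for GPs

The inputs $x_1,x_2,\dots$ are independent with law $\rho$ on $\Omega$. The outputs are $y_i=f(x_i)+\epsilon_i$, with independent noise $\epsilon_i\sim\mathcal N(0,\sigma_{\rm true}^2)$. The prior is $\mathcal{GP}(0,k)$, and the likelihood is Gaussian with a variance $\sigma^2>0$ that may depend on $n$. We write $\int$ for integration against $\rho$ and $\|\cdot\|$ for the norm of $L^2(\rho)$. Throughout,
$$k(x,x')=\sum_{p\ge1}\lambda_p\phi_p(x)\phi_p(x')\ \text{ pointwise},\qquad f=\sum_{p\ge0}\mu_p\phi_p\ \text{ in } L^2(\rho).$$
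Here the $\phi_p$ are orthonormal, $\lambda_1\ge\lambda_2\ge\dots>0$ are summable, and $\mu_0\phi_0$ is the part of $f$ orthogonal to all $\phi_p$ with $p\ge1$.

The reproducing kernel Hilbert space $\mathcal H$ consists of the $f$ with $\mu_0=0$ and $\|f\|_{\mathcal H}^2=\sum_{p\ge1}\mu_p^2/\lambda_p<\infty$. A *Mercer kernel* is a continuous kernel on a compact metric space. In that case we take $\Omega$ to be the support of $\rho$, on which the expansion of $k$ converges uniformly by Mercer's theorem.

**Definition 1 (Error measures).** Let $\bar m$ and $\bar k$ be the posterior mean and covariance, and let $Z_n$ be the marginal likelihood. Averaged over the noise, the normalized stochastic complexity, the Bayesian generalization error and the excess mean squared error are
$$F_n=-\mathbb E_\epsilon\log\frac{Z_n}{\prod_{i\le n}\mathcal N(y_i\mid f(x_i),\sigma^2)},$$
$$G_n=\mathbb E_\epsilon\int \mathrm{KL}\Big(\mathcal N(f(x),\sigma^2)\,\Big\|\,\mathcal N\big(\bar m(x),\sigma^2+\bar k(x,x)\big)\Big),\qquad M_n=\mathbb E_\epsilon\|\bar m-f\|^2 .$$
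In $F_n$ and $G_n$ we take $\sigma_{\rm true}=\sigma$. In $M_n$ the value $\sigma_{\rm true}\ge0$ is arbitrary.

These are nonnegative functions of the inputs, and $\mathbb E$ denotes expectation over the inputs. At fixed $\sigma$, the chain rule for relative entropy gives
$$\mathbb EF_n=\sum_{m<n}\mathbb EG_m. \tag{1}$$

Put $s_p=n\lambda_p/\sigma^2$ and $s_0=0$. Let $\psi(s)=\log(1+s)-\frac s{1+s}$ and $N_j=\sum_p\big(\frac{s_p}{1+s_p}\big)^j$. The *spectral formulas* of Jin et al. are
$$F_n^*=\frac12\sum_p\psi(s_p)+\frac n{2\sigma^2}\sum_p\frac{\mu_p^2}{1+s_p},\qquad G_n^*=\frac{N_2}{2n}+\frac1{2\sigma^2}\sum_p\frac{\mu_p^2}{(1+s_p)^2},$$
$$M_n^*=\sigma_{\rm true}^2\frac{N_2}n+\sum_p\frac{\mu_p^2}{(1+s_p)^2}.$$
Their accuracy depends on two deterministic functions, the *leverage* and the *residual*:
$$h(x)=\frac1{\sigma^2}\sum_{p\ge1}\frac{\lambda_p\phi_p(x)^2}{1+s_p},\qquad r(x)=\frac1\sigma\sum_{p\ge0}\frac{\mu_p\phi_p(x)}{1+s_p}.$$
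We write $\omega=h/(1+h)$, $\delta=\sup_xh(x)$ and $\kappa=\sup_xk(x,x)/\sigma^2$. Note that $\delta\le\kappa$.

To express the errors, let $z(x)=\sigma^{-1}(\sqrt{\lambda_p}\phi_p(x))_{p\ge1}\in\ell^2$ and $z_i=z(x_i)$. Define
$$A_m=\sum_{i\le m}z_iz_i^T,\qquad R_m=(I+A_m)^{-1},\qquad \Sigma=\mathbb EA_n=\mathrm{diag}(s_p),\qquad S=(I+\Sigma)^{-1},$$
$$\zeta_i=r(x_i)z_i-\textstyle\int rz,\qquad b_m=\sum_{i\le m}\zeta_i .$$
We drop the index $m$ when $m=n$. At a test input $x=x_{n+1}$ with $z=z(x)$, we have $h=z^TSz$, and we set
$$u=z^TRz,\qquad w=z^TRARz,\qquad w^*=z^TS\Sigma Sz,\qquad e=r-z^TRb .$$
Then $w\le u$, $w^*\le h$, $n\int h=N_1$ and $n\int w^*=N_2$.

**Proposition 2 (Explicit form of the errors).** *We have*
$$2F_n=\operatorname{Tr}\psi(A)+J,\qquad 2G_n=\int\Big[\psi(u)+\frac{w+e^2}{1+u}\Big],\qquad M_n=\sigma^2_{\rm true}\int w+\sigma^2\|e\|^2,$$
*where, with $J^*=n\sigma^{-2}\sum_p\mu_p^2/(1+s_p)$,*
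$$J=\min_{\theta\in\ell^2}\Big\{|\theta|^2+\sum_{i\le n}\Big(\frac{f(x_i)}\sigma-\theta^Tz_i\Big)^2\Big\}=J^*+\sum_{i\le n}r(x_i)^2-n\|r\|^2-b^TRb. \tag{2}$$

This is a standard computation, included in Appendix B. In particular $\mathbb EJ\le J^*$, and $J\le\|f\|_{\mathcal H}^2$ for $f\in\mathcal H$.

## 3 Asymptotic analysis of GP regression with arbitrary eigenfunctions

The following assumptions are used only where we say so.

**Assumption 3 (Power-law prior).** $\lambda_p\asymp p^{-\alpha}$ for some $\alpha>1$.

**Assumption 4 (Power-law target).** $\mu_0=0$ and $|\mu_p|\le Cp^{-\beta}$ for some $\beta>1/2$. If $2\beta<\alpha$, then also $|\mu_p|\ge cp^{-\beta}$ along a sequence of indices with bounded gaps.

Fix $t<1$, and call a sequence of variances *admissible* if $\sigma^2=\Theta(n^t)$. Put $N=(n/\sigma^2)^{1/\alpha}$, which tends to infinity, and $\nu=\max\{1,1+\alpha-2\beta\}$. Since $s_p\asymp(N/p)^\alpha$, splitting each sum at $p=N$ gives
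$$N_1\asymp N_2\asymp\sum_p\psi(s_p)\asymp N,\qquad F_n^*\asymp nG_n^*\asymp n\int(h+r^2)\asymp N^\nu. \tag{3}$$
Moreover $n\|r\|^2\le J^*$, and $J^*=o(N)$ if $2\beta>\alpha$ or $f\in\mathcal H$.

**Definition 5 (Lindeberg conditions).** We consider the conditions
$$\int(h+r^2)\,\omega=o\Big(\int(h+r^2)\Big), \tag{L}$$
$$\int h\,\omega=o\Big(\int h\Big). \tag{L0}$$

Condition (L) says that, for each $\varepsilon>0$, the inputs with leverage above $\varepsilon$ carry a vanishing share of $\int(h+r^2)$. It holds if $\delta\to0$, but it also allows $\delta=\infty$. If $2\beta>\alpha$ or $f\in\mathcal H$, it is equivalent to (L0), which does not involve the target.

For sufficiency we need any one of the following.

- **(S1)** The kernel is bounded and $t\ge0$.
- **(S2)** $f\in\mathcal H$. Assumption 4 then holds automatically with $\beta=\alpha/2$.
- **(S3)** There are $c<1$ and $0<\varepsilon_n=o(1/\log n)$ such that, for large $n$ and all $v\in\mathcal H$,
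$$\int_{\{h>\varepsilon_n\}}v^2\le c\big(\|v\|^2+\tfrac{\sigma^2}n\|v\|_{\mathcal H}^2\big).$$

Under (E) we have $\delta=O(N^{1+2\tau}/n)$, which decays polynomially. Hence (E) implies both (L) and (S3).

### 3.1 Asymptotics of the normalized stochastic complexity

**Theorem 6 (Criterion for the stochastic complexity).** *Let Assumptions 3 and 4 hold and let $t<1$.*

*(a) If $F_n/F_n^*\to1$ in probability for every admissible sequence, then (L) holds for every admissible sequence.*

*(b) Let an admissible sequence satisfy (L). If $2\beta>\alpha$ or one of (S1)–(S3) holds, then $F_n/F_n^*\to1$ in probability.*

The full proof is in Appendix D. Its three main steps also drive the later theorems.

- **Noise step.** At a new input, we compare the true smoothing vector $Rz/(1+u)$ with $Sz/(1+h)$. Their mean squared distance, in the norm of the posterior precision, is at most $\int h\omega$ for every kernel (Lemma 20).
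- **Target step.** We write $b^TRb$ as a minimum and insert trial weights that leave only a degenerate U-statistic. For bounded kernels this bounds $\mathbb E\|e-r\|^2$ by a multiple of $\int r^2h$, with no logarithm (Lemma 18).
- **Converse step.** Validity of the formula determines the expected log-determinant as a function of the sample size and the noise level. Concavity then determines both partial derivatives, and their difference controls the probability of large leverage (Lemma 21).

### 3.2 Asymptotics of the Bayesian generalization error

**Theorem 7 (Criterion for the generalization error).** *Let Assumptions 3 and 4 hold and let $t<1$.*

*(a) If $G_n/G_n^*\to1$ in probability for every admissible sequence, then (L) holds for every admissible sequence.*

*(b) If an admissible sequence satisfies (L) and one of (S1)–(S3) holds, then*
$$G_n=(1+o_P(1))\,G_n^*,\qquad G_n^*=\sigma^{-2}\,\Theta\big(n^{(1-t)\max\{1-\alpha,\,1-2\beta\}/\alpha}\big).$$

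Thus (L) is necessary and sufficient under (S1) or (S2). For Mercer kernels and $t\ge0$ it is automatic, and the power laws can be dropped as well.

**Theorem 8 (Arbitrary spectra and targets).** *Let $G_n^\circ=G_n^*+\frac14\int h^2$. There is an absolute constant $C$ such that, for every bounded kernel, every $\rho$, every $f\in L^2(\rho)$ and every $n\ge\max\{2,\sigma^2/\lambda_1\}$,*
$$\mathbb E\big(\sqrt{G_n}-\sqrt{G_n^\circ}\big)^2\le C(1+\kappa)^3\,\delta\,G_n^\circ .$$
*If $k$ is a Mercer kernel, $\inf_n\sigma^2>0$ and $\sigma^2=o(n)$, then $\delta\to0$. Consequently $G_n/G_n^\circ\to1$ in $L^1$, uniformly over $f\in L^2(\rho)$.*

**Remark 9.** Since $\int h^2\le\delta N_1/n$, the correction is negligible when $\delta\to0$ and $N_1=O(N_2)$, as under Assumption 3. It cannot be omitted in general. Take a stationary kernel on the circle with uniform inputs, $\lambda_p\asymp p^{-1}\log^{-3/2}(p+1)$, fixed $\sigma$ and $f=0$. Then $h=N_1/n\asymp\log^{-1/2}n$, so $\int h^2$ dominates $G_n^*\asymp\log^{-3/2}n$.

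The proof of Theorem 8 also shows that
$$\sigma^2h(x)\le\mathbb E\bar k(x,x)\le\big(1+4(1+\kappa)\delta\big)\sigma^2h(x).$$
Hence the Opper–Vivarelli bound is asymptotically exact at fixed noise for every Mercer kernel, pointwise and uniformly in $x$.

### 3.3 Asymptotics of the excess mean squared error

**Theorem 10 (Excess mean squared error).** *In the setting of the inequality in Theorem 8, for every $\sigma_{\rm true}\ge0$,*
$$\mathbb E\big(\sqrt{M_n}-\sqrt{M_n^*}\big)^2\le C(1+\kappa)^3\,\delta\,M_n^* .$$
*For a Mercer kernel with $\inf_n\sigma^2>0$ and $\sigma^2=o(n)$, it follows that $\mathbb E|M_n-M_n^*|=o(M_n^*)$, uniformly in $f$ and $\sigma_{\rm true}$.*

The posterior mean is the KRR estimator with ridge $\sigma^2/n$. Theorem 10 therefore gives the exact bias and variance of KRR for all vanishing ridges down to order $1/n$. This includes unbounded targets, unrealizable targets and the saturated regime.

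**Proposition 11 (Polynomially small leverage).** *Let Assumption 3 hold, let $\sigma^2$ be admissible, and suppose $\delta=O(n^{-\gamma})$ with $\gamma>0$. Let $f\in L^2(\rho)$ and $q<\gamma$. For large $n$, with probability at least $1-n^{-q}$,*
$$G_n=(1+o(1))G_n^*,\qquad M_n=(1+o(1))M_n^* .$$
*If $f\in\mathcal H$, the statement about $G_n$ holds for every $q$.*

**Remark 12.** Under (E) we may take $\gamma=1-(1+2\tau)(1-t)/\alpha$. Theorem 9 of Jin et al. allows $q<\gamma(2\beta-1)/(4\alpha)$. This threshold is at most $\gamma/4$ unless $2\beta>\alpha+1$, in which case $f\in\mathcal H$. So Proposition 11 contains that theorem. It follows from standard matrix concentration, and we include it to complete the comparison.

## 4 Examples

The claims of this section are proved in Appendix A. First note that (L0) always fails for $t\le1-\alpha$. Indeed, $\int h\asymp N/n$ is then bounded below, and $\int h\omega\ge(\int h)^2/(1+\int h)$ by Jensen's inequality.

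**Example 13 (Neural network kernels with general inputs).** Let $k$ be a continuous dot-product kernel on $\mathbb S^d$ that satisfies Assumption 3 under the uniform measure. The first-order arc-cosine kernel has $\alpha=1+3/d$, and the ReLU neural tangent kernel has $\alpha=1+1/d$ (Bietti and Bach, 2021). Let $\rho$ be any probability measure with a nonzero absolutely continuous part. Its density may vanish or be unbounded, and it may have a singular part.

Then Assumption 3 holds for $\rho$ with the same $\alpha$, and (L0) holds for all $1-\alpha<t<1$. Hence for each $f\in\mathcal H$ and $t<1$, the formulas for $F_n$ and $G_n$ hold for all admissible sequences if and only if $t>1-\alpha$.

**Example 14 (Moments in place of sup norms).** Suppose Assumption 3 holds and $\|\phi_p\|_{L^q}\le Cp^\tau$ for some $q>2$ and $\tau\ge0$. Then (L0) holds for
$$1-\frac{\alpha}{1+2\tau q/(q-2)}<t<1.$$
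Letting $q\to\infty$ gives the range in (E), with no upper restriction on $\tau$. Bounded moments of any order above two give the whole range $1-\alpha<t<1$.

**Example 15 (The thresholds are sharp).** For each $0<\tau<(\alpha-1)/2$, there is a Mercer kernel satisfying Assumption 3 and $\|\phi_p\|_\infty\asymp p^\tau$ for which (L0) fails whenever $t\le1-\alpha/(1+2\tau)$. By Theorem 7(a) with $f=0$, the range in (E) cannot be enlarged using $\tau$ alone. Letting $\tau\uparrow(\alpha-1)/2$ shows that no $t<0$ works for all Mercer kernels. There is also a bounded continuous kernel on a non-compact space for which (L0) fails at $t=0$.

**Example 16 (A side condition is needed).** Let $1<2\beta<\alpha$ and $1-\alpha<t<0$. There are a Mercer kernel and a target satisfying Assumptions 3 and 4 such that (L) holds and $\mathbb EF_n=o(F_n^*)$ for all admissible sequences. The formula for $G_n$ then also fails for some admissible sequence.

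## 5 Conclusion

At constant noise, the leading term of the learning curve of GPR with a Mercer kernel can be found without any assumption on its eigenfunctions. For power-law priors it depends only on the eigenvalues and the target coefficients. When the noise vanishes or the domain is not compact, inputs of large leverage can invalidate the spectral formula, and the Lindeberg condition measures their effect.

Two questions remain open. For targets outside $\mathcal H$, with vanishing noise or an unbounded kernel, we have a necessary condition and a sufficient one, but no exact criterion. We also do not have an exact criterion for the mean squared error.

# Appendix

## A Proofs for the examples

Condition (L0) is equivalent to $n\int_Bh=o(N)$ for each set $B=\{h>\varepsilon\}$ with $\varepsilon>0$ fixed. By Markov's inequality, such a set has $\rho(B)=O(N/n)$.

**Example 13.** Let $\upsilon$ be the uniform measure. The quantities $h$ and $N_1$ do not depend on the feature map representing $k$, so we take $z$ from the spherical harmonic expansion. For a finite measure $\pi$, put $\Sigma_\pi=n\int zz^Td\pi$ and $\mathcal D(\pi)=\operatorname{Tr}\Sigma_\pi(I+\Sigma_\pi)^{-1}$. For any measurable $B$,
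$$n\int_Bh\,d\rho=\operatorname{Tr}\Sigma_{\rho|_B}(I+\Sigma_\rho)^{-1}\le\mathcal D(\rho|_B). \tag{4}$$

We split the expansion into a head and a tail, as in Vakili et al. (2021). Let the eigenvalues under $\upsilon$ be at most $C_0p^{-\alpha}$, and let $P>0$. At most $P$ of them exceed $C_0P^{-\alpha}$. The others fill whole eigenspaces, so their contribution to $k(x,x)$ is constant in $x$ and at most $CP^{1-\alpha}$. For positive $X$, use $X(I+X)^{-1}\preceq I$ on the head and $X(I+X)^{-1}\preceq X$ on the tail. With $P=N\rho(B)^{1/\alpha}$ this gives
$$\mathcal D(\rho|_B)\le P+CN^\alpha\rho(B)P^{1-\alpha}\le C'N\rho(B)^{1/\alpha}. \tag{5}$$
In particular $N_1\le C'N$.

Conversely, $\rho\ge c\,\upsilon|_{B_0}$ for some $c\in(0,1]$ and some $B_0$ with $\upsilon(B_0)>0$. The leverage under $\upsilon$ is constant, so (4) applied to $\upsilon$ gives
$$N_1\ge c\,\mathcal D(\upsilon|_{B_0})\ge c\,\upsilon(B_0)\,\mathcal D(\upsilon)\ge c'N\qquad(N\ge1).$$
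Now $\#\{p:s_p\ge1\}\le2N_1$ gives $\lambda_p=O(p^{-\alpha})$ under $\rho$. It follows that $N_1\le\#\{p:s_p\ge\eta\}+C\eta^{1-1/\alpha}N$, and a small fixed $\eta$ gives the matching lower bound on $\lambda_p$. Finally, (4) and (5) imply (L0) when $N=o(n)$, that is, when $t>1-\alpha$. ∎

**Example 14.** By Hölder's inequality, for $K\ge1$,
$$n\int_Bh\le\sum_{p\le KN}\int_B\phi_p^2+\sum_{p>KN}s_p\le C(KN)^{1+2\tau}\rho(B)^{1-2/q}+CK^{1-\alpha}N .$$
In the stated range $N^{2\tau}(N/n)^{1-2/q}\to0$. Divide by $N$, let $n\to\infty$, and then let $K\to\infty$. ∎

**Example 15.** Let $\Omega$ be a discrete union of blocks $B_j$, $j\ge1$, where $B_j$ has $2^j$ points of mass $c2^{-j(1+2\tau)}$ each. Give the normalized Walsh functions on $B_j$ the eigenvalue $2^{-j\alpha}$. Then Assumption 3 holds and $\|\phi_p\|_\infty\asymp p^\tau$.

The kernel is diagonal, with $k(x,x)\asymp2^{j(1+2\tau-\alpha)}$ on $B_j$. For $\tau<(\alpha-1)/2$ it extends continuously, by zero, to the one-point compactification. For $\tau=(\alpha-1)/2$ it is bounded.

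On the block with $2^j\le N<2^{j+1}$ we have $h\asymp N^{1+2\tau}/n$ and $n\int_{B_j}h\asymp N$. Hence (L0) fails if $(1+2\tau)(1-t)\ge\alpha$. ∎

**Example 16.** Choose $\gamma$ with $\alpha/(1-t)<\gamma<\alpha$. Let $\Omega$ consist of a circle with uniform mass $1/2$ and, disjoint from it, atoms $o_j$ of mass $c2^{-j\gamma}$ for $j\ge2$, together with their limit point. Divide the normalized trigonometric functions on the circle into groups of size $2^j$, $j\ge2$, and pick $\chi_j$ from group $j$. Let $\iota_j$ be the normalized indicator of $o_j$, and put
$$\chi_j'=\cos(1/j)\chi_j-\sin(1/j)\iota_j,\qquad \chi_j''=\sin(1/j)\chi_j+\cos(1/j)\iota_j .$$
Replace $\chi_j$ by $\chi_j'$ in group $j$, and give this group the eigenvalue $2^{-j\alpha}$. Give $\chi_j''$ the eigenvalue $j^42^{-j\alpha}$. The expansion of $k$ converges uniformly because $\gamma<\alpha$, and Assumption 3 holds.

Let $f=\sum_j2^{j(1/2-\beta)}\chi_j'$. In a suitable orthonormal basis of the span of group $j$, all coefficients of $f$ equal $2^{-j\beta}$. Only boundedly many of the $\chi_i''$ lie between consecutive groups in the ordering by eigenvalue. So Assumption 4 holds, and $\nu=1+\alpha-2\beta>1$.

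On the circle $h=O(N/n)\to0$. The atoms contribute to $n\|r\|^2$ at most
$$N^\alpha\sum_jj^{-2}\,2^{j(1-2\beta)}\big(1+N^\alpha2^{-j\alpha}\big)^{-2}=o(N^\nu).$$
Since also $N_1=o(N^\nu)$, condition (L) holds.

Write $f=f_1+f_2$, where $f_1$ collects the terms with $N/K\le2^j\le KN$. As $J$ is a nonnegative quadratic form in the target, $J(f)\le2J(f_1)+2J(f_2)$. We have
$$\mathbb EJ(f_2)\le J^*(f_2)\le C\big(K^{2\beta-1-\alpha}+K^{1-2\beta}\big)N^\nu,\qquad J(f_1)\le\|f_1\|_{\mathcal H}^2\le C_KN^\nu .$$
With probability $1-O(nN^{-\gamma})\to1$, none of the atoms involved in $f_1$ is sampled. Replacing each $\chi_j'$ in $f_1$ by $\cot(1/j)\chi_j''$ then leaves its sample values unchanged. The new function has squared $\mathcal H$-norm $O(N^\nu/\log^2N)$.

Letting $n\to\infty$ and then $K\to\infty$ gives $\mathbb EJ=o(N^\nu)$. Also $\mathbb E\operatorname{Tr}\psi(A)=O(N)$ by (10) below, so $\mathbb EF_n=o(F_n^*)$. This contradicts (16) below, which would follow if the formula for $G_n$ held for all admissible sequences. ∎

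## B Proofs related to the explicit form of the errors

*Proof of Proposition 2.* The posterior satisfies $\bar m(x)=\sum_i(z^TRz_i)y_i$ and $\bar k(x,x)=\sigma^2u$. Hence the variance of $\bar m(x)$ over the noise is $\sigma_{\rm true}^2w$.

Put $\theta_*=n\int rz$. The eigenexpansion gives $f/\sigma=\theta_*^Tz+r$ and $J^*=|\theta_*|^2+n\|r\|^2$. At $\theta=\theta_*+d$, the objective in (2) equals
$$|\theta_*|^2+\sum_ir(x_i)^2-2b^Td+d^T(I+A)d .$$
It is minimized at $d=Rb$, which proves the second equality in (2). The minimizer is also $R\sum_if(x_i)z_i/\sigma$, so $f-\mathbb E_\epsilon\bar m=\sigma e$.

This gives the formula for $M_n$. The formula for $G_n$ follows because twice the relative entropy in Definition 1 equals
$$\log(1+u)+\frac{1+(\bar m-f)^2/\sigma^2}{1+u}-1 .$$
Finally, $Z_n$ is the $\mathcal N(0,K_n+\sigma^2I)$ density of the outputs, where $K_n$ is the kernel matrix. Averaging over the noise gives $2F_n=\operatorname{Tr}\psi(K_n/\sigma^2)+\mathbf f^T(K_n+\sigma^2I)^{-1}\mathbf f$, with $\mathbf f=(f(x_i))_{i\le n}$. The matrix $K_n/\sigma^2$ has the same nonzero eigenvalues as $A$, and the quadratic form is the minimum in (2). ∎

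## C Helper lemmas

We begin with some elementary facts. From $\psi'(s)=s/(1+s)^2$ we obtain
$$\frac s{1+s}\le\sqrt{2\psi(s)}\le s,\qquad \sqrt{2\psi}\ \text{ is 1-Lipschitz}. \tag{6}$$
For $v\in\ell^2$,
$$v^TR_mv=\max_d\big\{2v^Td-d^T(I+A_m)d\big\}=\min_{c\in\mathbb R^m}\Big\{|c|^2+\Big|v-\sum_{i\le m}c_iz_i\Big|^2\Big\}. \tag{7}$$
For $g\in L^2(\rho)$, Bessel's inequality gives
$$\Big|S^{1/2}\int gz\Big|^2\le\|g\|^2/n. \tag{8}$$
For positive trace-class $X$, concavity gives the tangent inequalities
$$\begin{aligned}\log\det(I+X)&\le\log\det(I+\Sigma)+\operatorname{Tr}S(X-\Sigma),\\ \operatorname{Tr}X(I+X)^{-1}&\le N_1+\operatorname{Tr}S^2(X-\Sigma).\end{aligned} \tag{9}$$

Let $\mathcal I_m(s)=\mathbb E\log\det(I+sA_m)$ and $\mathcal I(s)=\log\det(I+s\Sigma)$. Both are concave in $s$, and $\mathcal I'(s)$ lies between $N_1$ and $N_1/s$. Jensen's inequality gives the first bound below. The second holds under Assumption 3, by comparison with an integral:
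$$\mathcal I_m(s)\le\mathcal I(sm/n),\qquad \mathcal I(s)\le Cs^{1/\alpha}N\quad(s>0). \tag{10}$$
With $u_m=z_{m+1}^TR_mz_{m+1}$, the rank-one update formulas and exchangeability give
$$\mathbb E\log(1+u_m)=\mathcal I_{m+1}(1)-\mathcal I_m(1),\qquad \mathbb E\frac{u_m}{1+u_m}=\frac{\mathbb E\operatorname{Tr}A_{m+1}R_{m+1}}{m+1}. \tag{11}$$
Both quantities are nonincreasing in $m$, because $R_m$ is.

**Lemma 17 (Law of large numbers).** *Let $v=v_n\ge0$ satisfy $n\int v=O(1)$, and $n\int_{\{v>\varepsilon\}}v\to0$ for each $\varepsilon>0$. Then $\sum_{i\le n}v(x_i)-n\int v\to0$ in $L^1$.*

*Proof.* Truncating at $\varepsilon$ bounds the $L^1$ norm by $(\varepsilon n\int v)^{1/2}+2n\int_{\{v>\varepsilon\}}v$. ∎

**Lemma 18 (Fluctuation of the fit).** *Let $f\in L^2(\rho)$.*

*(i) For every kernel, $\mathbb E\,b^TRb\ge\frac n2\int r^2\omega-2\|r\|^2$.*

*(ii) If $\kappa<\infty$ and $n\ge2$, then $\mathbb ER\preceq(1+\kappa)S$ and*
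$$\mathbb E\,b^TRb\le4(1+\kappa)\,n\int r^2h,\qquad \mathbb E\|e-r\|^2\le6(1+\kappa)^3\int r^2h .$$

*Proof.* We repeatedly use $S^2+S\Sigma S=S$.

(i) Define $\zeta_i'$ and $b'$ like $\zeta_i$ and $b$, with $r'=r/(1+h)$ in place of $r$. By independence and (8),
$$\mathbb E\,b^TSb'\ge n\int r^2\omega-\|r\|^2 .$$
In $\mathbb E\,b'^TS(I+A)Sb'$, the terms containing $\zeta_j'$ and $\zeta_l'$ with $j\ne l$ vanish. Using (8) again,
$$\begin{aligned}\mathbb E\,b'^TS(I+A)Sb'&\le n\,\mathbb E\,\zeta_1'^TS\zeta_1'+n\,\mathbb E(z_1^TS\zeta_1')^2\\&\le n\int r'^2(h+2h^2)+\frac{2\|r\|^2}n\le2n\int r^2\omega+\frac{2\|r\|^2}n .\end{aligned}$$
Now take $d=Sb'/2$ in the maximum in (7).

(ii) For deterministic $v$, take $c_i=z_i^TSv$ in the minimum in (7). Then $\mathbb E|c|^2=v^TS\Sigma Sv$. The vector $v-ASv$ has mean $Sv$ and total variance at most $\kappa\,v^TS\Sigma Sv$. This proves $\mathbb ER\preceq(1+\kappa)S$.

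Next let $m\in\{n,n+1\}$ and $\gamma_m=n/(m-1)\in[1,2]$. Take $c_i=\gamma_mz_i^TS(b_m-\zeta_i)$. Then
$$b_m-\sum_{i\le m}c_iz_i=Sb_m-\gamma_m\sum_{i\ne j}U_{ij},\qquad U_{ij}=(z_iz_i^T-\Sigma/n)S\zeta_j .$$
Each $U_{ij}$ is centered in $x_i$ and in $x_j$ separately. It is therefore orthogonal in $L^2$ to $Sb_m$, and to $U_{i'j'}$ unless $\{i',j'\}=\{i,j\}$. With $Y=\mathbb E\,\zeta_1^TS\Sigma S\zeta_1$, we have
$$\mathbb E|c|^2=m\gamma_mY,\qquad \mathbb E|U_{12}|^2\le\frac{\kappa Y}n,\qquad \gamma_m^2\,\mathbb E\Big|\sum_{i\ne j}U_{ij}\Big|^2\le2m\gamma_m\kappa Y .$$
Since $\mathbb E|S\zeta_1|^2+Y=\mathbb E\,\zeta_1^TS\zeta_1\le\int r^2h$, we obtain from (7)
$$\mathbb E\,b_m^TR_mb_m\le m\gamma_m(1+2\kappa)\int r^2h. \tag{12}$$
The case $m=n$ is the second claim.

For the last claim, recall that $z=z_{n+1}$ and $Rz=(1+u)R_{n+1}z$. Therefore
$$z^TRb=(1+u)\,z^TR_{n+1}b_{n+1}-z^TR\zeta_{n+1}.$$
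By exchangeability and (12),
$$\mathbb E(z^TR_{n+1}b_{n+1})^2=\frac{\mathbb E\,b_{n+1}^TR_{n+1}A_{n+1}R_{n+1}b_{n+1}}{n+1}\le(1+2\kappa)\int r^2h .$$
Since $u\le\kappa$ and $R$ is independent of $\zeta_{n+1}$, Cauchy–Schwarz gives
$$\mathbb E(z^TR\zeta_{n+1})^2\le\kappa\,\mathbb E\,\zeta_{n+1}^TR\zeta_{n+1}\le\kappa(1+\kappa)\int r^2h .$$
The claim follows from $2(1+\kappa)^2(1+2\kappa)+2\kappa(1+\kappa)\le6(1+\kappa)^3$. ∎

In the remaining lemmas, Assumption 3 holds and $\sigma^2$ is admissible.

**Lemma 19 (Last increment).** *If $\mathcal I_m(1)=\mathcal I(m/n)-o(N)$ uniformly for $n/2\le m\le n$, then $n\,\mathbb E\log(1+u)\le N_1+o(N)$.*

*Proof.* Let $m=\lceil(1-\eta)n\rceil$ with $0<\eta<1/2$. By (10), (11) and concavity,
$$(n-m)\,\mathbb E\log(1+u)\le\mathcal I_n(1)-\mathcal I_m(1)\le\mathcal I(1)-\mathcal I(m/n)+o(N)\le\frac{n-m}mN_1+o(N).$$
Let $n\to\infty$ and then $\eta\to0$. ∎

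**Lemma 20 (Noise terms).** *Let $\hat a=Rz/(1+u)$, $a=Sz/(1+h)$ and $\Delta=\int h\omega$. Then*
$$\mathbb E\,(\hat a-a)^T(I+A_{n+1})(\hat a-a)=\mathbb E\frac u{1+u}-\int\omega\le\Delta. \tag{13}$$
*If (L0) holds, then also*
$$\mathbb E\psi(u)=o\Big(\frac Nn\Big),\qquad \mathbb E\Big|\int\frac w{1+u}-\frac{N_2}n\Big|=o\Big(\frac Nn\Big),\qquad \mathbb E\big|\operatorname{Tr}\psi(A)-\operatorname{Tr}\psi(\Sigma)\big|=o(N).$$

*Proof.* We have $(I+A_{n+1})\hat a=z$, $\hat a^Tz=u/(1+u)$ and $a^Tz=\omega$. Moreover,
$$\mathbb E\big[a^T(I+A_{n+1})a\mid x\big]=\frac{h+h^2}{(1+h)^2}=\omega .$$
Expanding the square gives the identity in (13). By (11) and (9),
$$\mathbb E\frac u{1+u}\le\frac{N_1+N_1/n}{n+1}=\int h .$$
Since $h-\omega=h\omega$, the inequality in (13) follows. The left side of (13) is nonnegative, so we also get
$$\mathbb E\frac u{1+u}\ge\int h-\Delta. \tag{14}$$

Assume now (L0), that is, $n\Delta=o(N)$. Let $h_j=z^T(I+\frac jn\Sigma)^{-1}z$ be the leverage at sample size $j$ with the same $\sigma$. Then $n\int h_j=\mathcal I'(j/n)$, and $h_j\le h/\eta$ for $\eta n\le j\le n$. Inequality (14) at sample size $j$ gives
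$$\mathbb E\log(1+u_j)\ge\mathbb E\frac{u_j}{1+u_j}\ge\frac1n\mathcal I'(j/n)-\frac\Delta{\eta^2}.$$
Sum over $\eta n\le j<m$ and use concavity. For all $m\le n$ we obtain
$$\mathcal I_m(1)\ge\mathcal I(m/n)-\mathcal I(\lceil\eta n\rceil/n)-n\Delta/\eta^2 .$$
As $\eta$ is arbitrary, (10) shows that $\mathcal I_m(1)=\mathcal I(m/n)-o(N)$ uniformly in $m\le n$. Lemma 19 and (14) now give $\mathbb E\psi(u)=o(N/n)$.

Under (L0), Lemma 17 applies to $v/N$ whenever $0\le v\le h$. In particular
$$\int z^TSASz=\frac1n\sum_iw^*(x_i)$$
equals $N_2/n$ up to $o(N/n)$ in $L^1$. The difference $z^TSASz-a^TAa$ is nonnegative, with mean $\int w^*(1-(1+h)^{-2})\le2\Delta$. By (13) and the triangle inequality, $(\int\hat a^TA\hat a)^{1/2}$ and $(\int a^TAa)^{1/2}$ differ by at most $\sqrt\Delta$ in $L^2$. Finally, by (6),
$$0\le\frac w{1+u}-\hat a^TA\hat a=\frac{wu}{(1+u)^2}\le2\psi(u).$$
These estimates prove the claim about $w$.

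For the last claim, put $X=A$ in (9). The two linear terms are $o(N)$ in $L^1$ by Lemma 17. The two gaps are nonnegative, with means $\mathcal I(1)-\mathcal I_n(1)=o(N)$ and
$$N_1-\mathbb E\operatorname{Tr}AR\le N_1-n\,\mathbb E\frac u{1+u}\le n\Delta,$$
by (11) and (14). It remains to note that $\operatorname{Tr}\psi(A)=\log\det(I+A)-\operatorname{Tr}AR$. ∎

Below we use the following observation. A limit that holds for every admissible sequence holds uniformly for $\sigma^2/n^t$ in compact subsets of $(0,\infty)$, as one sees by choosing a nearly worst value for each $n$. It therefore applies uniformly to sample sizes $m\in[\eta n,n]$ when $\sigma$ is frozen at its value for $n$.

**Lemma 21 (Converse for the noise terms).** *If $\mathbb E\operatorname{Tr}\psi(A)\ge\operatorname{Tr}\psi(\Sigma)-o(N)$ for every admissible sequence, then (L0) holds for every admissible sequence.*

*Proof.* The identity $\log(1+y)=\int_1^\infty\psi(sy)s^{-2}ds$ gives
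$$0\le\mathcal I(1)-\mathcal I_n(1)=\int_1^\infty\big[\operatorname{Tr}\psi(s\Sigma)-\mathbb E\operatorname{Tr}\psi(sA)\big]\frac{ds}{s^2}.$$
For fixed $s$ the bracket is at most $o(N)$, because $\sigma^2/s$ is admissible. By (10) it is always at most $Cs^{1/\alpha}N$. The reverse Fatou lemma gives $\mathcal I_n(1)=\mathcal I(1)-o(N)$. By the observation above, $\mathcal I_m(s)=\mathcal I(sm/n)-o(N)$ for each fixed $s$, uniformly for $n/2\le m\le n$.

Concavity in $s$ now yields, for each $\eta>0$,
$$\eta\,\mathbb E\operatorname{Tr}AR\ge\mathcal I_n(1+\eta)-\mathcal I_n(1)\ge\frac{\eta N_1}{1+\eta}-o(N).$$
Hence $\mathbb E\operatorname{Tr}AR\ge N_1-o(N)$. Since $\operatorname{Tr}A_{n+1}R_{n+1}\ge\operatorname{Tr}AR$, identity (11) gives $(n+1)\mathbb E\frac u{1+u}\ge N_1-o(N)$. Together with Lemma 19, this shows that $\mathbb E\psi(u)=o(N/n)$.

By Cauchy–Schwarz, $h^2\le u\cdot z^TS(I+A)Sz$. Given $x$, the last factor has mean $h$, so Markov's inequality gives $\mathbb P(u\ge h/2\mid x)\ge1/2$. For $B=\{h>\varepsilon\}$ it follows that
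$$\rho(B)\le\frac{2\,\mathbb E\psi(u)}{\psi(\varepsilon/2)}=o(N/n).$$

Let $A'$ be the sum of $z_iz_i^T$ over the sample points in $B$, and let $\Sigma'=\mathbb EA'$. A positive rank-one update raises $\operatorname{Tr}X(I+X)^{-1}$ by at most one. Applying (9) to $X=A-A'$ therefore gives
$$N_1-o(N)\le\mathbb E\operatorname{Tr}AR\le n\rho(B)+N_1-\operatorname{Tr}S^2\Sigma' .$$
Thus $\operatorname{Tr}S^2\Sigma'=o(N)$. Since $\Sigma'_{pp}\le s_p$, for every $K>0$ we have
$$n\int_Bh=\operatorname{Tr}S\Sigma'\le(1+K)\operatorname{Tr}S^2\Sigma'+\#\{p:s_p>K\}\le o(N)+CK^{-1/\alpha}N .$$
Letting $K\to\infty$ proves (L0). ∎

Matrix concentration is needed only for (S3) and Proposition 11. We use Theorem 7.7.1 of Tropp (2015). It states that if $X_i$ are independent centered symmetric matrices with $\|X_i\|_{\rm op}\le\varepsilon$ and $\sum_i\mathbb EX_i^2\preceq V$, and $v=\|V\|_{\rm op}$, then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge\eta\Big)\le\frac{4\operatorname{Tr}V}{v}\exp\Big(-\frac{\eta^2/2}{v+\varepsilon\eta/3}\Big)\qquad\text{for }\eta\ge\sqrt v+\varepsilon/3 .$$
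Let $T_\varepsilon=\sum_{i\le n}\mathbf 1\{h(x_i)\le\varepsilon\}\,S^{1/2}z_iz_i^TS^{1/2}$. We apply the theorem with both signs and $V=\varepsilon\Sigma S$, first on finitely many coordinates and then in the limit. For $s_1\ge1$ this gives
$$\mathbb P\big(\|T_\varepsilon-\mathbb ET_\varepsilon\|_{\rm op}>\eta\big)\le16N_1\exp\big(-\eta^2/(3\varepsilon)\big),\qquad 2\sqrt\varepsilon\le\eta\le1. \tag{15}$$

## D Proofs of the main results

### D.1 Necessity of the Lindeberg condition

*Proof of Theorems 6(a) and 7(a).* We first show that either hypothesis implies
$$\mathbb EF_n\ge F_n^*-o(N^\nu)\quad\text{for every admissible sequence.} \tag{16}$$
For Theorem 6 this follows from $F_n\ge0$ and (3).

For Theorem 7, freeze $\sigma$ at its value for $n$. Since $G_m\ge0$, we have $\mathbb EG_m\ge(1-o(1))G_m^*$ uniformly for $\eta n\le m\le n$. As functions of a real variable $m$, the spectral formulas satisfy $\frac d{dm}F_m^*=G_m^*$, and $G_m^*/m$ is decreasing. Hence $F_{m+1}^*-F_m^*\le(1+1/m)G_m^*$. By (1),
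$$\mathbb EF_n\ge(1-o(1))\big(F_n^*-F^*_{\lceil\eta n\rceil}\big).$$
By (3), $F^*_{\lceil\eta n\rceil}\le C\eta^{\nu/\alpha}N^\nu$ for large $n$. Letting $\eta\to0$ proves (16).

By Proposition 2, inequality (16) says that
$$\big[\operatorname{Tr}\psi(\Sigma)-\mathbb E\operatorname{Tr}\psi(A)\big]+\mathbb E\,b^TRb\le o(N^\nu).$$
If $\nu>1$, the bracket is $O(N)$ in absolute value by (10), and $n\int h\omega\le N_1=o(N^\nu)$. If $\nu=1$, the bracket is at most $o(N)$ because $b^TRb\ge0$. Lemma 21 then gives (L0), and Lemma 20 shows that the bracket is $o(N)$ in absolute value.

In both cases $n\int h\omega=o(N^\nu)$ and $\mathbb E\,b^TRb=o(N^\nu)$. Since $\|r\|^2=O(N^\nu/n)$, Lemma 18(i) gives $n\int r^2\omega=o(N^\nu)$. By (3), condition (L) follows. ∎

### D.2 Sufficiency of the Lindeberg condition

*Proof of Theorems 6(b) and 7(b).* By (3), condition (L) reads $n\int(h+r^2)\omega=o(N^\nu)$.

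**Noise terms.** If $\nu=1$, then (L0) holds. Lemma 20 identifies $\operatorname{Tr}\psi(A)$ and $n\int[\psi(u)+w/(1+u)]$ with their spectral counterparts up to $o_P(N)$.

If $\nu>1$, these terms and their counterparts are negligible. Indeed $\mathbb E\operatorname{Tr}\psi(A)\le\mathcal I(1)=O(N)$. Also $\psi(u)+w/(1+u)\le\log(1+u)$, and $n\,\mathbb E\log(1+u)\le\mathcal I(1)$ by (10) and (11).

It remains to show that
$$J=J^*+o_P(N^\nu),\qquad n\int\frac{e^2}{1+u}=n\|r\|^2+o_P(N^\nu). \tag{17}$$
If $2\beta>\alpha$ or $f\in\mathcal H$, the first relation follows from $J\ge0$ and $\mathbb EJ\le J^*=o(N)$.

**Case (S2).** Here $\nu=1$ and $f/\sigma=\theta^Tz$ with $|\theta|=\|f\|_{\mathcal H}$. We have $e=\theta^TRz$ and $r=\theta^TSz$. Since $|\hat a|^2\le u/(1+u)^2$, inequality (6) gives
$$\frac{e^2}{1+u}=(1+u)(\theta^T\hat a)^2\le2r^2+2|\theta|^2|\hat a-a|^2+2|\theta|^2\psi(u).$$
By Lemma 20 and $n\|r\|^2\le|\theta|^2$, the right side has mean $o(N/n)$. This proves (17).

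**Reduction for (S1) and (S3).** We first apply Lemma 17 to $v=r^2/N^\nu$. Split the expansion of $r$ at $p=KN$ into a head $r_1$ and a tail $r_2$. Assumption 4 and Cauchy–Schwarz give
$$n\|r_2\|^2\le CK^{1-2\beta}N^\nu,\qquad r_1^2\le h\sum_{p\le KN}\frac{\mu_p^2}{\lambda_p(1+s_p)}\le C_KN^\nu h .$$
Where $r^2>\varepsilon N^\nu$, either $r^2\le4r_2^2$ or $h>\varepsilon/(4C_K)$. By (L),
$$\limsup_n\ n\int_{\{v>\varepsilon\}}v\le4CK^{1-2\beta},$$
and $K$ is arbitrary. So $\sum_ir(x_i)^2=n\|r\|^2+o_P(N^\nu)$.

Next, note that
$$\Big|\frac e{\sqrt{1+u}}-r\Big|\le|e-r|+|r|\sqrt{\frac u{1+u}} . \tag{18}$$
In view of (2), relations (17) follow once we know that
$$b^TRb,\qquad n\|e-r\|^2,\qquad n\int\frac{r^2u}{1+u}\qquad\text{are all }\ O_P\Big(n\int r^2\omega\Big). \tag{19}$$

**Case (S1).** Here $\kappa=O(1)$ and $h\le(1+\kappa)\omega$. Lemma 18(ii) gives (19), using $\mathbb E[u\mid x]\le(1+\kappa)h$ for the third quantity.

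**Case (S3).** The hypothesis says that $S+\mathbb ET_{\varepsilon_n}\succeq(1-c)I$. Also $S^{1/2}(I+A)S^{1/2}\succeq S+T_{\varepsilon_n}$. Since $N_1$ grows polynomially in $n$, inequality (15) shows that
$$I+A\succeq c'(I+\Sigma),\qquad c'=(1-c)/2,$$
with probability tending to one. On this event $R\preceq S/c'$. Hence $u/(1+u)\le\omega/c'$ and $n\|e-r\|^2=b^TR\Sigma Rb\le b^TRb/c'$.

To bound $b^TRb$, take $b'$ from the proof of Lemma 18(i) and write
$$b=b'+\sum_i(r\omega)(x_i)z_i-n\int r\omega z .$$
By (7) and (8), on the same event,
$$b^TRb\le\frac3{c'}\,b'^TSb'+3\sum_i(r\omega)(x_i)^2+\frac{3n}{c'}\|r\omega\|^2 .$$
Each term on the right has mean $O(n\int r^2\omega)$. This proves (19). ∎

### D.3 Arbitrary spectra and targets

*Proof of Theorems 8 and 10.* In this proof, $\lesssim$ hides a factor $C(1+\kappa)^3$ with $C$ absolute. The numbers $\sqrt{2G_n}$ and $\sqrt{2G_n^\circ}$ are the Euclidean norms of the triples
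$$\Big(\big\|\sqrt{\psi(u)}\big\|,\ \Big\|\sqrt{\tfrac w{1+u}}\Big\|,\ \Big\|\tfrac e{\sqrt{1+u}}\Big\|\Big)\qquad\text{and}\qquad\Big(\tfrac{\|h\|}{\sqrt2},\ \sqrt{\tfrac{N_2}n},\ \|r\|\Big).$$
We compare them coordinate by coordinate.

**Third coordinate.** By Lemma 18(ii) and (18),
$$\mathbb E\|e-r\|^2\lesssim\delta\|r\|^2,\qquad \mathbb E\big\|e/\sqrt{1+u}-r\big\|^2\lesssim\delta\|r\|^2. \tag{20}$$

**An auxiliary target.** Fix $x$, and apply Lemma 18(ii) to the target $\sigma z(\cdot)^Tz$. Its residual is $\varrho=z(\cdot)^TSz$, which satisfies $|\varrho|\le\delta$ and $n\|\varrho\|^2=w^*$. Its vector $b$ is $(A-\Sigma)Sz$, so that $Rb=Sz-Rz$. Put
$$Q=(Sz-Rz)^T(I+A)(Sz-Rz),\qquad V=z^TSASz=\sum_i\varrho(x_i)^2 .$$
Then
$$\mathbb E[Q\mid x]\le4(1+\kappa)\delta w^*,\qquad \mathbb E[V\mid x]=w^*,\qquad \operatorname{Var}(V\mid x)\le\delta^2w^*. \tag{21}$$
Expanding $Q$ gives $u-h=Q-(V-w^*)$, which also proves the bounds on $\mathbb E\bar k(x,x)$ in Remark 9. The triangle inequality gives $|\sqrt w-\sqrt V|\le\sqrt Q$.

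**First coordinate.** Since $|u-h|\le\kappa$, we have $(u-h)^2\le\kappa Q+|u-h|\,|V-w^*|$. Therefore $(u-h)^2\le2\kappa Q+(V-w^*)^2$. By (6), $|\sqrt{2\psi(u)}-h|\le|u-h|+h^2$. With (21) and $\delta\le\kappa$ we obtain
$$\mathbb E\big\|\sqrt{2\psi(u)}-h\big\|^2\lesssim\delta\big(N_2/n+\|h\|^2\big).$$

**Second coordinate.** We have $u\le Q+2\delta$, so
$$\frac{Vu}{1+u}\le V\min\{Q,1\}+2\delta V\le V^2+Q+2\delta V .$$
Consequently
$$\Big(\sqrt{\tfrac w{1+u}}-\sqrt V\Big)^2\le2Q+\frac{2Vu}{1+u}\le4Q+2V^2+4\delta V .$$
By (21) and $w^*\le\delta$, the mean of the right side is $\lesssim\delta N_2/n$.

Further, $\int V=\frac1n\sum_iw^*(x_i)$ has mean $N_2/n$ and variance at most $\delta N_2/n^2$. As $s_1\ge1$ implies $N_2\ge1/4$,
$$\mathbb E\Big(\big\|\sqrt V\big\|-\sqrt{N_2/n}\Big)^2\le\frac\delta n\le\frac{4\delta N_2}n. \tag{22}$$
Adding the three coordinates proves the inequality of Theorem 8.

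**Mean squared error.** The numbers $\sqrt{M_n}$ and $\sqrt{M_n^*}$ are the norms of $(\sigma_{\rm true}\|\sqrt w\|,\ \sigma\|e\|)$ and $(\sigma_{\rm true}\sqrt{N_2/n},\ \sigma\|r\|)$. The inequality of Theorem 10 follows from $|\sqrt w-\sqrt V|\le\sqrt Q$ and (20)–(22).

**Mercer kernels.** For every $P$,
$$\delta\le\frac1n\sum_{p\le P}\|\phi_p\|_\infty^2+\frac1{\sigma^2}\sup_x\sum_{p>P}\lambda_p\phi_p(x)^2 .$$
Each $\phi_p$ with $p\ge1$ is continuous, hence bounded. The last supremum tends to zero as $P\to\infty$, by Mercer's theorem. So $\delta\to0$ and $\kappa=O(1)$ when $\sigma^2$ is bounded below. Convergence of the square roots in $L^2$ then gives the stated convergence in $L^1$. It is uniform in $f$ and $\sigma_{\rm true}$ because $\delta$ and $\kappa$ depend on neither. ∎

*Proof of Proposition 11.* Let $W=S^{1/2}(I+A)S^{1/2}$, and apply (15) with $\varepsilon=\delta$ and $\eta=n^{-\gamma/4}$. Then $\|W-I\|_{\rm op}\le\eta$ outside an event whose probability is $o(n^{-q})$ for every $q$. We work outside this event.

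Since $R=S^{1/2}W^{-1}S^{1/2}$, we have $u=(1+O(\eta))h$ and $|Rz-Sz|=O(\eta\sqrt h)$, uniformly in $x$. From $w=u-|Rz|^2$ and $w^*=h-|Sz|^2$ we get $w=w^*+O(\eta h)$. Also $u=O(\delta)$ and $\psi(u)=O(\delta h)$. As $N_1\asymp N_2$, the noise terms of $G_n$ and $M_n$ have relative error $o(1)$.

For the target terms, $n\|e-r\|^2=b^TR\Sigma Rb\le Cb^TSb$ and $\mathbb E\,b^TSb\le n\delta\|r\|^2$. By Markov's inequality, $\|e-r\|^2=O(n^{q-\gamma})\|r\|^2$ outside a further event of probability at most $n^{-q}/2$. This proves the first statement.

If $f\in\mathcal H$, then $n\|e\|^2=\theta^TR\Sigma R\theta\le C\|f\|_{\mathcal H}^2$ and $n\|r\|^2\le\|f\|^2_{\mathcal H}$. Both are $o(N)$, so Markov's inequality is not needed for $G_n$. ∎
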